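\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{An Out-of-Bag Proof of the Low-Noise Rates of\\
Differentially Private Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lei, Ying and Zhou bounded the excess population risk of differentially
private stochastic gradient descent for pointwise and pairwise convex losses,
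and obtained fast rates under a low-noise condition. Their analysis is built on
on-average argument stability. We prove their theorem for smooth losses without
stability. An algorithm that makes $\bigO(n)$ uniform draws from $n$ examples
misses a given example with constant probability. Hence, for any nonnegative
loss, its expected test error is at most a constant times its expected training
error on a slightly larger sample. This observation and the usual one-step
inequality for SGD give both the general and the low-noise rate. They also give
the rates for H\"older smooth losses in $\bigO(n)$ iterations. The longer
schedules that Wang et al.\ use for such losses need one additional coupling
estimate. Two step sizes admitted by the original statements have to be
corrected, as we show by examples.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is usually made differentially private by
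sampling a training example at random in each iteration and adding Gaussian
noise to its gradient. The training error of the resulting method (DP-SGD) is
easy to bound. Its population risk is harder to bound, because examples are
reused and the current iterate depends on the example about to be processed.

Wang, Lei, Ying and Zhou \cite{WLYZ} studied this risk for nonnegative convex
losses. For sample size $n$, dimension $d$ and privacy parameters
$(\epsilon,\delta)$, write
\[
 r=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]
Their main theorem says that, for smooth losses, $T\asymp n$ iterations give
excess risk $\bigO(n^{-1/2}+r)$, and that this improves to $\bigO(r)$ when the
best model has zero risk (the low-noise condition). They extend it to H\"older
smooth losses and to pairwise learning. The proof bounds the mean squared
distance between runs on neighboring datasets in terms of empirical risks,
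converts that distance into a generalization gap through an inequality with a
free parameter, and balances the gap against the optimization error. The
pairwise case has its own stability and generalization lemmas.

We show that most of these steps can be dropped; see Table~\ref{tab}. The
contributions are the following.

\begin{itemize}[leftmargin=6mm]
\item We prove the theorem for smooth losses, pointwise and pairwise at once,
without estimating a generalization gap or a distance between two runs. Both are
replaced by Lemma~\ref{lem:oob}, which is proved by a single conditioning and
uses only that the loss is nonnegative.

\item For $\alpha$-H\"older smooth losses the same argument gives the rates of
\cite{WLYZ} with $T\asymp n$, for every $\alpha\in[0,1)$. We also prove these
rates for the superlinear values of $T$ used in \cite{WLYZ}. That is the only
place where we compare two trajectories.
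\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The utility theorems of \cite{WLYZ} (pointwise, pairwise), and the tool
that takes us from training error to population risk in this paper.}\label{tab}
\smallskip
\begin{tabular}{c|ccccc}
\hline
In \cite{WLYZ} & Loss & Low-noise & $T$ & Utility & Tool used here\\
\hline
3(a), 6(a) & smooth & no & $n$ & $n^{-1/2}+r$ & Lemma~\ref{lem:oob}\\
3(b), 6(b) & smooth & yes & $n$ & $r$ & Lemma~\ref{lem:oob}\\
4(a), 7(a) & $\alpha\ge1/2$ & no & $n$ & $n^{-1/2}+r$ & Lemma~\ref{lem:oob}\\
4(a), 7(a) & $\alpha<1/2$ & no & $n^{(2-\alpha)/(1+\alpha)}$ & $n^{-1/2}+r$ & coupling\\
4(b), 7(b) & $\alpha<1$ & yes & $n^{2/(1+\alpha)}$ & $n^{-(1+\alpha)/2}+r$ & coupling\\
\hline
not covered & $\alpha<1/2$ & no & $n$ & $n^{-1/2}+r$ & Lemma~\ref{lem:oob}\\
not covered & $\alpha<1$ & yes & $n$ & $n^{-(1+\alpha)/2}+r$ & Lemma~\ref{lem:oob}\\
\hline
\end{tabular}
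\end{table}

\subsection{Related Work}

The stability analysis of SGD is due to Hardt, Recht and Singer \cite{HRS} for
smooth losses, and was extended to non-smooth losses in \cite{BFGT,LY}. Uniform
stability gives a short proof of the rate $n^{-1/2}+r$, but it does not give the
low-noise rates. For those, \cite{WLYZ} follows the on-average analysis of Lei
and Ying \cite{LY} and its pairwise version \cite{LLY}. Schliserman and Koren
\cite{SK} give a leave-one-out variant, which also tracks the distance between
two runs. Our treatment of superlinear $T$ is a condensed argument of this type.
The self-bounding and approximate non-expansiveness properties that it uses are
known \cite{SST,LY}, and we reprove them.

The closest work to our main argument is that of Koren, Livni, Mansour and
Sherman \cite[Theorem~4]{KLMS}. They analyze with-replacement SGD through the
chance that the next example is a fresh one. Their bound is $\bigO(n^{-1/2})$,
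for $n$ noiseless steps on a bounded domain and an average with linearly
decreasing weights. Arora, Marinov and Ullah \cite{AMU} use fresh examples in the
private setting, but modify the algorithm so that it ignores repeated ones. Lei
\cite{Lei} bounds stability by the probability that a given example is ever
sampled, which gives an additive error of order $T/n$. That a bootstrap sample
omits a constant fraction of the data is the classical basis of out-of-bag
estimation \cite{Efron,Breiman}. We use this fact multiplicatively and on an
enlarged sample, so that the comparison has no additive error. When the optimal
risk is positive, we first make the excess loss nonnegative by subtracting a
linear term. This device is taken from Carmon, Livni and Yehudayoff \cite{CLY},
who used it to study empirical risk minimizers.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:main} states the
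results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl}
discusses the limits of the method.

\section{Learning Setting and Preliminaries}\label{sec:setting}

\subsection{Pointwise and Pairwise Learning}

Let $z_1,z_2,\dots$ be independent with law $\rho$ on $\Z$. The training set is
$S=(z_1,\dots,z_n)$, with $n\ge2$. A loss $f(w;\xi)$ takes a model $w\in\R^d$ and
a tuple $\xi\in\Z^k$, where $k=1$ in pointwise learning and $k=2$ in pairwise
learning. The population risk is $F(w)=\E_{\xi\sim\rho^k}f(w;\xi)$. The set
$\W\subseteq\R^d$ is closed and convex and contains the initial point $0$, and
$w^*$ minimizes $F$ over $\W$. We write $\I_m$ for the set of ordered $k$-tuples
of distinct elements of $\{1,\dots,m\}$, and $z_I$ for the tuple of examples
indexed by $I$.

Throughout, each $f(\cdot;\xi)$ is nonnegative and convex on $\R^d$, and is
$G$-Lipschitz in the sense that its subgradients at points of $\W$ have Euclidean
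norm at most $G$. It is also $\alpha$-H\"older smooth for some $\alpha\in[0,1]$:
its (sub)gradient satisfies
$\|\partial f(u;\xi)-\partial f(w;\xi)\|\le L\|u-w\|^\alpha$. The case $\alpha=1$
is $L$-smoothness. Integrating along a segment gives
\begin{equation}\label{eq:descent}
 f(u;\xi)\le f(w;\xi)+\ip{\partial f(w;\xi)}{u-w}
 +\frac{L}{1+\alpha}\|u-w\|^{1+\alpha},\qquad u,w\in\R^d .
\end{equation}
Nonnegativity and smoothness are understood on all of $\R^d$, as they are in the
self-bounding lemma on which \cite{WLYZ} relies.

\subsection{Differential Privacy and the Noise Level}

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private
\cite{DMNS} if changing one example of $S$, to obtain $S'$, always leaves
$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$
for all events $E$. The two algorithms of \cite{WLYZ} use the noise variance
\begin{equation}\label{eq:sigma}
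 \sigma^2=\frac{14k^2G^2T}{\beta n^2\epsilon}
 \Big(\frac{\log(1/\delta)}{(1-\beta)\epsilon}+1\Big).
\end{equation}
As in the proofs given there, we use this in the form $\sigma^2d=\bigO(Tr^2)$.
That is, $\beta\in(0,1)$ is fixed and $\epsilon=\bigO(\log(1/\delta))$. The
conditions under which \eqref{eq:sigma} ensures privacy are a separate matter
\cite[Theorems~2 and~5]{WLYZ}, and we neither use nor reprove them.

\subsection{Target of Utility Analysis}

We bound the expected excess population risk $\Ex=\E F(w_\priv)-F(w^*)$ of the
output $w_\priv$. The expectation is over the data and the randomness of the
algorithm. Constants in $\bigO(\cdot)$ may depend on $G,L,\alpha,\beta,\|w^*\|$
and on the constants in the hypotheses, but not on $n,d,\epsilon,\delta$.

\section{Main Results}\label{sec:main}

For $k=1$ and $k=2$, Algorithm~\ref{alg} is Algorithm~1 and Algorithm~2 of
\cite{WLYZ}, respectively. The step size is constant, as in all of their utility
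theorems.

\begin{algorithm}[ht]
\caption{DP-SGD for pointwise ($k=1$) and pairwise ($k=2$) learning}\label{alg}
\begin{algorithmic}[1]
\STATE $w_1=0$
\FOR{$t=1$ to $T$}
\STATE draw $I_t$ uniformly from $\I_n$ and $b_t\sim\mathcal N(0,\sigma^2\mathbf I_d)$, independently
\STATE $w_{t+1}=\mathrm{Proj}_\W\big(w_t-\eta(\partial f(w_t;z_{I_t})+b_t)\big)$
\ENDFOR
\STATE return $w_\priv=\frac1T\sum_{t=1}^Tw_t$
\end{algorithmic}
\end{algorithm}

\subsection{DP-SGD with Smooth Losses}

\begin{theorem}[Utility guarantee for smooth losses]\label{thm:smooth}
Let $\alpha=1$, $k\in\{1,2\}$ and $T\asymp n$, and fix any constant $c>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta=c\min\{1/\sqrt n,\ \epsilon/\sqrt{d\log(1/\delta)}\}$, then
$\Ex=\bigO(n^{-1/2}+r)$.
\item If $F(w^*)=0$ and $\eta=c\,\epsilon/\sqrt{d\log(1/\delta)}\le(2-\theta)/L$
for a constant $\theta>0$, then $\Ex=\bigO(r)$.
\end{enumerate}
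\end{theorem}

\begin{remark}
This is \cite[Theorems~3 and~6]{WLYZ}. Those theorems ask for some constant $c$
with $\eta\le\min\{2/L,1\}$. Any strictly smaller constant then satisfies the
hypothesis of (b). The endpoint $\eta=2/L$ itself cannot be allowed in (b), as
Example~\ref{ex:endpoint} shows.
\end{remark}

\subsection{DP-SGD with Non-smooth Losses}

\begin{theorem}[Utility guarantee for non-smooth losses]\label{thm:holder}
Let $\alpha\in[0,1)$ and $k\in\{1,2\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $T\asymp n$, or let $\alpha<1/2$ and
$T\asymp n^{\frac{2-\alpha}{1+\alpha}}$. If $\eta T\asymp\min\{\sqrt n,1/r\}$,
then $\Ex=\bigO(n^{-1/2}+r)$.
\item Let $T\asymp n$ or $T\asymp n^{\frac2{1+\alpha}}$. If $F(w^*)=0$ and
$\eta T\asymp\min\{n^{\frac{1+\alpha}2},1/r\}$, then
$\Ex=\bigO(n^{-\frac{1+\alpha}2}+r)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:step}
The step sizes of \cite[Theorems~4 and~7]{WLYZ} satisfy these hypotheses, with one
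exception. In part (a) with $\alpha<1/2$, the step size printed there is
\begin{equation}\label{eq:printed}
 \eta=c\min\Big\{n^{\frac{3(\alpha-1)}{2(1+\alpha)}},\
 \frac{\epsilon}{\sqrt{d\log(1/\delta)}}\Big\},
 \qquad\text{so that}\qquad
 \eta T\asymp\min\Big\{\sqrt n,\frac{T}{nr}\Big\}.
\end{equation}
Theorem~\ref{thm:holder} covers this choice when $r=\bigO(n^{-1/2})$. Without that
restriction the claimed bound is false for \eqref{eq:printed}; see
Example~\ref{ex:step}. The second entry of the minimum should be
$n\epsilon/(T\sqrt{d\log(1/\delta)})$, as it is in their part (b). With this
correction Theorem~\ref{thm:holder} gives their rate, with their $T$, for all $r$.
\end{remark}

\begin{remark}
The option $T\asymp n$ lowers the gradient complexity in (b), and in (a) for
$\alpha<1/2$. The longer schedules remain of interest, because the privacy
theorems of \cite{WLYZ} require $\sigma^2\ge2.68G^2$, and this condition restricts
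$\epsilon$ more severely when $T$ is smaller.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

Add the test tuple $\zeta=(z_{n+1},\dots,z_{n+k})$ to the training set, and run the
same recursion, with the same $\eta$, $\sigma$ and $T$, on these $n+k$ examples.
Let $v_t$ be the iterates of this \emph{enlarged run}, and let $J_t\in\I_{n+k}$ be
its index tuples. Put
\[
 \xi_t=z_{J_t},\qquad g_t=\partial f(v_t;\xi_t),\qquad \tau=\eta T.
\]
The enlarged run treats its i.i.d.\ examples symmetrically, so the law of
$(v_t,z_J)$ is the same for every fixed $J\in\I_{n+k}$. Since $J_t$ is independent
of $v_t$ and the data, it follows that
\begin{equation}\label{eq:sym}
 (v_t,\xi_t)\text{ has the same law as }(v_t,\zeta),
 \text{ and is independent of }J_t .
\end{equation}
Let $q$ be the probability that a uniform element of $\I_{n+k}$ shares an index
with a fixed one. Then $1-q$ equals $\frac n{n+1}$ for $k=1$ and
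$\frac{n(n-1)}{(n+2)(n+1)}$ for $k=2$. Hence
\[
 q\le k^2/n,\qquad K:=(1-q)^{-T}\le e^{k^2T/(n-1)},
\]
and $K=\bigO(1)$ when $T\asymp n$.

\begin{lemma}[Out-of-bag comparison]\label{lem:oob}
For every measurable $h:\W\times\Z^k\to[0,\infty)$ and every $t\le T$,
\[
 \E h(w_t;\zeta)\le K\,\E h(v_t;\xi_t).
\]
\end{lemma}

\begin{proof}
With probability $(1-q)^{t-1}$, all of $J_1,\dots,J_{t-1}$ lie in $\I_n$. Given this
event they are independent and uniform on $\I_n$, and the law of the data and noise
is unchanged, so $(v_t,\zeta)$ is distributed as $(w_t,\zeta)$. By \eqref{eq:sym}
and $h\ge0$,
\[
 \E h(v_t;\xi_t)=\E h(v_t;\zeta)\ge(1-q)^{t-1}\,\E h(w_t;\zeta).\qedhere
\]
\end{proof}

We apply the lemma to functions $h\ge0$ with $\E_\xi h(w;\xi)=F(w)-F(w^*)$. As $F$
is convex and $w_t$ is independent of $\zeta$, every such $h$ satisfies
\begin{equation}\label{eq:transfer}
 \Ex\le\frac K\tau\cdot\eta\sum_{t=1}^T\E h(v_t;\xi_t).
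\end{equation}
Each rate in Theorems~\ref{thm:smooth} and~\ref{thm:holder} is of order $1/\tau$.
For $T\asymp n$ it is therefore enough to show that
$\eta\sum_t\E h(v_t;\xi_t)=\bigO(1)$.

This will follow from the usual one-step inequality. Let $D_t=\E\|v_t-w^*\|^2$.
The projection is non-expansive, and the noise is centered and independent of
$(v_t,g_t)$, so
\begin{equation}\label{eq:step}
 D_{t+1}\le D_t-2\eta\,\E\ip{g_t}{v_t-w^*}+\eta^2\E\|g_t\|^2+\eta^2\sigma^2d .
\end{equation}
When \eqref{eq:step} is summed, the initial point and the noise contribute at most
\[
 B:=\|w^*\|^2+\eta^2T\sigma^2d=\bigO(1+\tau^2r^2)=\bigO(1),
\]
since $\tau=\bigO(1/r)$ in every case.

\subsection{Proofs for Smooth Losses}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(a) Here $\tau\asymp\min\{\sqrt n,1/r\}$. Let $s(\xi)=\partial f(w^*;\xi)$,
$\bar s=\E s(\xi)=\nabla F(w^*)$ and $u(\xi)=s(\xi)-\bar s$. Define
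\[
 h(w;\xi)=f(w;\xi)-f(w^*;\xi)-\ip{u(\xi)}{w-w^*}.
\]
Its mean over $\xi$ is $F(w)-F(w^*)$. By convexity and the optimality of $w^*$, we
have $h(w;\xi)\ge\ip{\bar s}{w-w^*}\ge0$ on $\W$.

Let $\bar u$ be the average of $u(z_J)$ over $J\in\I_{n+k}$. The expectation
$\E\ip{u(z_J)}{u(z_{J'})}$ vanishes if $J$ and $J'$ are disjoint, and is at most
$G^2$ otherwise. So $\E\|\bar u\|^2\le qG^2$. With $D=\max_{t\le T+1}D_t$,
convexity and the Cauchy--Schwarz inequality give
\[
 \E\ip{g_t}{v_t-w^*}\ge\E h(v_t;\xi_t)+\E\ip{\bar u}{v_t-w^*}
 \ge\E h(v_t;\xi_t)-G\sqrt{qD}.
\]
Summing \eqref{eq:step}, we get for $0\le m\le T$
\[
 D_{m+1}+2\eta\sum_{t=1}^m\E h(v_t;\xi_t)
 \le B+\eta^2TG^2+2\tau G\sqrt{qD}\le B'+\frac D2,
\]
where $B'=B+(1/T+2q)\tau^2G^2=\bigO(1)$. Maximizing over $m$ gives $D\le2B'$.
Taking $m=T$ then gives $\eta\sum_t\E h(v_t;\xi_t)\le B'$. By \eqref{eq:transfer},
\[
 \Ex\le KB'/\tau=\bigO(n^{-1/2}+r).
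\]

(b) Here $\tau\asymp1/r$, and we take $h=f$. Almost surely the nonnegative function
$f_t=f(\cdot;\xi_t)$ vanishes at $w^*$, and hence so does its gradient. By
\eqref{eq:descent} and convexity,
\[
 0\le f_t(v_t-g_t/L)\le f_t(v_t)-\frac{\|g_t\|^2}{2L},\qquad
 f_t(v_t)+\ip{g_t}{w^*+g_t/L-v_t}\le f_t(w^*+g_t/L)\le\frac{\|g_t\|^2}{2L}.
\]
Together these give the standard co-coercivity inequality
$\|g_t\|^2\le L\ip{g_t}{v_t-w^*}$. Therefore
\[
 2\eta\ip{g_t}{v_t-w^*}-\eta^2\|g_t\|^2
 \ge\eta(2-\eta L)\ip{g_t}{v_t-w^*}\ge\theta\eta f_t(v_t).
\]
Summing \eqref{eq:step} gives $\theta\eta\sum_t\E f(v_t;\xi_t)\le B$. By
\eqref{eq:transfer}, $\Ex\le KB/(\theta\tau)=\bigO(r)$.
\end{proof}

\subsection{Proofs for Non-smooth Losses}

For $\alpha<1$, the following form of the self-bounding property takes the place of
co-coercivity. Put $\kappa(\lambda)=(4L\lambda)^{2/(1-\alpha)}$.

\begin{lemma}[Self-bounding property]\label{lem:self}
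If $\varphi:\R^d\to[0,\infty)$ satisfies \eqref{eq:descent} with $\alpha<1$, then
$\lambda^2\|\partial\varphi(w)\|^2\le\lambda\varphi(w)+\kappa(\lambda)$ for all
$w\in\R^d$ and $\lambda>0$.
\end{lemma}

\begin{proof}
Let $x=\lambda\|\partial\varphi(w)\|$. Apply \eqref{eq:descent} at
$u=w-2\lambda\,\partial\varphi(w)$, use $\varphi(u)\ge0$, and multiply by $\lambda$.
This gives $2x^2\le\lambda\varphi(w)+4L\lambda x^{1+\alpha}$. The last term equals
$\kappa(\lambda)^{\frac{1-\alpha}2}(x^2)^{\frac{1+\alpha}2}$, which is at most
$\kappa(\lambda)+x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder} for $T\asymp n$]
(a) The proof of Theorem~\ref{thm:smooth}(a) used smoothness only to find
subgradients $s(\xi)$ at $w^*$ whose mean satisfies $\ip{\bar s}{w-w^*}\ge0$ on
$\W$. For $\alpha>0$ the gradients still serve. For $\alpha=0$, optimality provides
a subgradient $\bar s$ of $F$ at $w^*$ with this property. Every subgradient of a
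finite expectation of convex functions on $\R^d$ is the mean of a measurable
selection of their subgradients \cite{Bertsekas}, which provides $s$. (This last
case is not needed for any statement of \cite{WLYZ}.)

(b) Almost surely $f(w^*;\xi_t)=0$, so $\ip{g_t}{v_t-w^*}\ge f(v_t;\xi_t)$. Summing
\eqref{eq:step} and using Lemma~\ref{lem:self} with $\lambda=\eta$ gives, for any $T$,
\begin{equation}\label{eq:train}
 \eta\sum_{t=1}^T\E f(v_t;\xi_t)\le B+T\kappa(\eta).
\end{equation}
If $T\asymp n$, then $\eta=\bigO(n^{-(1-\alpha)/2})$ and $T\kappa(\eta)=\bigO(1)$.
Now apply \eqref{eq:transfer} with $h=f$.
\end{proof}

For superlinear $T$ the factor $K$ is unbounded, and we compare the two runs directly.

\begin{proof}[Proof of Theorem~\ref{thm:holder} for superlinear $T$]
The hypotheses give $\kappa(\eta)=\bigO(n^{-3/(1+\alpha)})$ in (a) and
$\kappa(\eta)=\bigO(n^{-(3+\alpha)/(1+\alpha)})$ in (b). In both cases
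$T\kappa(\eta)=\bigO(1/n)$.

\smallskip\noindent\emph{Training error and gradients.}
Let $g_t'=\partial f(w_t;z_{I_t})$ and
$\gamma^2=\frac1T\sum_t\E(\|g_t\|^2+\|g_t'\|^2)$. We claim that
\begin{equation}\label{eq:two}
 \frac1T\sum_{t=1}^T\E f(v_t;\xi_t)-F(w^*)\le\bigO(1/\tau),
 \qquad \tau\gamma=\bigO(\sqrt n).
\end{equation}
In (a), convexity and \eqref{eq:step} bound the first quantity by
$(B+\tau^2G^2/T)/(2\tau)$, and we have $\gamma^2\le2G^2$ and $\tau=\bigO(\sqrt n)$.
In (b), the first bound is \eqref{eq:train}, whose proof applies equally to the run
$w_t$. Lemma~\ref{lem:self} with $\lambda=\tau/n=\bigO(n^{-(1-\alpha)/2})$ then gives
$(\tau\gamma/n)^2\le(\tau/n)\,\bigO(1/\tau)+2\kappa(\tau/n)=\bigO(1/n)$.

\smallskip\noindent\emph{Coupling.}
Give both runs the same noise, and let $\chi_t$ be the indicator of $J_t\notin\I_n$.
Take $I_t=J_t$ if $\chi_t=0$, and draw $I_t$ afresh from $\I_n$ otherwise. Then $I_t$
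is uniform on $\I_n$ and independent of $\chi_t$. Let $X_t=\|w_t-v_t\|$ and
$\Delta^2=\max_{t\le T}\E X_t^2$.

If $\chi_t=0$, apply Lemma~\ref{lem:self} to
$\varphi(w)=f(w;\xi_t)-f(v_t;\xi_t)-\ip{g_t}{w-v_t}\ge0$. We have
$\partial\varphi(w_t)=g_t'-g_t$, and $\varphi(w_t)\le\ip{g_t'-g_t}{w_t-v_t}$ by
convexity. Hence
\[
 X_{t+1}^2\le X_t^2-2\eta\varphi(w_t)+\eta^2\|g_t'-g_t\|^2\le X_t^2+\kappa(\eta).
\]
If $\chi_t=1$, then $X_{t+1}\le X_t+\eta\|g_t'-g_t\|$. In either case,
\[
 X_{t+1}^2\le X_t^2+\kappa(\eta)+\chi_t\Big(\frac{X_t^2}{2qT}
 +2(1+2qT)\,\eta^2\big(\|g_t\|^2+\|g_t'\|^2\big)\Big).
\]
The variable $\chi_t$ has mean $q$. It is independent of $X_t$, of $g_t'$, and, by
\eqref{eq:sym}, of $g_t$. Taking expectations and summing,
\[
 \Delta^2\le T\kappa(\eta)+\Delta^2/2+2(1+2qT)\,qT\eta^2\gamma^2 .
\]
Since $q=\bigO(1/n)$ and $n=\bigO(T)$, we conclude from \eqref{eq:two} that
$\Delta^2=\bigO(1/n+\tau^2\gamma^2/n^2)=\bigO(1/n)$.

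\smallskip\noindent\emph{Population risk.}
By \eqref{eq:descent}, \eqref{eq:sym} and H\"older's inequality,
\[
 \E F(w_t)=\E f(w_t;\zeta)\le\E f(v_t;\xi_t)+(\E\|g_t\|^2)^{1/2}\Delta+L\Delta^{1+\alpha}.
\]
Averaging over $t$ and using \eqref{eq:two} gives
$\Ex\le\bigO(1/\tau)+\gamma\Delta+L\Delta^{1+\alpha}
=\bigO(1/\tau+n^{-\frac{1+\alpha}2})$, which is the stated rate in both parts.
\end{proof}

\subsection{Two Step Sizes That Must Be Excluded}

The following examples justify our two departures from the wording of \cite{WLYZ}.
They are not used in the proofs above. In both, $d=k=1$ and $\delta=1/e$; a loss that
ignores its second example gives the same conclusions for $k=2$. Let $\psi(x)$ equal
$0$ for $x\le0$, $x^2$ for $0\le x\le2$, and $4x-4$ for $x\ge2$. This function is
nonnegative, convex, $4$-Lipschitz and $2$-smooth.

\begin{example}[The endpoint $\eta=2/L$ under low noise]\label{ex:endpoint}
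Let $\W=\R$ and $f(w;z)=\psi(z(w-1))$, where $z=-1$ with probability $0.9$ and $z=1$
otherwise. Then $w^*=1$ and $F(w^*)=0$. Given $c>0$, take $\epsilon=1/c$ and $T=n$.
Thus $\eta=1=2/L$, $r=c/n$, and $T\sigma^2$ does not depend on $n$. Put $x_t=w_t-1$ and
$y_t=z_{I_t}$. While $|x_t|\le2$, the update reads
\[
 x_{t+1}=-y_t\,(|x_t|+y_tb_t).
\]
The variables $y_tb_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. By comparison with
Brownian motion on $[0,T\sigma^2]$, all their partial sums lie in $[-\frac12,\frac12]$
with probability bounded away from zero. On this event $|x_t|\in[\frac12,\frac32]$ and
$x_{t+1}$ has the sign of $-y_t$, for all $t$. The fraction of steps with $y_t=-1$
tends to $0.9$ in probability, and $0.9\cdot\frac12-0.1\cdot\frac32>\frac14$. So for
large $n$, with probability bounded away from zero, $w_\priv\ge\frac54$ and
$F(w_\priv)\ge\frac1{160}$. Hence $\Ex\not\to0$, although $r\to0$.
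\end{example}

\begin{example}[The step size \eqref{eq:printed}]\label{ex:step}
Let $\alpha<1/2$, $T\asymp n^{(2-\alpha)/(1+\alpha)}$, $\W=[0,\infty)$ and
$f(w;z)=\psi(w+2)/4$. The assumptions hold with $G=L=1$, and $f(w;z)=w+1$ on $\W$, so
$\Ex=\E w_\priv$. Choose $\epsilon$ so that $r=n^{-1/2}\log n$. Then \eqref{eq:printed}
gives $\eta T\asymp\sqrt n$, while $\sigma^2\asymp Tr^2$ tends to infinity and is $o(T)$.
The update is $w_{t+1}=\max\{0,w_t-\eta-\eta b_t\}$. For $t>m$ it follows that
\[
 \E w_t\ge\eta\,\E\max\Big\{0,-\sum_{j=t-m}^{t-1}b_j\Big\}-\eta m
 =\eta\Big(\sigma\sqrt{\frac m{2\pi}}-m\Big).
\]
With $m=\lfloor\sigma^2/25\rfloor=o(T)$, this is at least $\eta\sigma^2/30$ for large $n$.
So $\Ex$ is at least of order $\eta Tr^2\asymp r\log n$, which is not $\bigO(n^{-1/2}+r)$.
\end{example}

\section{Conclusion}\label{sec:concl}

For a constant number of passes over the data, the utility bounds of DP-SGD follow from
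a bound on training error and the fact that a given example has a constant chance of
never being drawn. This covers smooth and H\"older smooth losses, pointwise and
pairwise, with or without the low-noise condition.

The price is the factor $K$, which grows exponentially in $T/n$, whereas stability bounds
grow polynomially. Some restriction on $T/n$ is unavoidable in an argument that ignores
smoothness: for non-smooth losses, with-replacement SGD can have excess risk of order
$\eta\sqrt T$ after $\bigO(n\log n)$ steps \cite{VKL}. We do not know whether the
superlinear schedules of Theorem~\ref{thm:holder} can also be handled without comparing
trajectories.

\end{document}
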